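# Masking Convex Costs in Gradient-Free Distributed Optimization: A Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents minimizing a sum of convex costs may try to hide them by adding random functions that cancel in the sum. This paper asks whether a random function can hide a convex Lipschitz function on $\mathbb R^m$, and how large it must be. Against an observer who adaptively chooses $Q$ function values, the least root-mean-square amplitude is of order $1$ for $m\le2$, $\log Q$ for $m=3$, and $Q^{1/2-1/(m-1)}$ for $m\ge4$. We also find the exact order of its dependence on the privacy level and on any approximation error allowed in the costs. With unlimited evaluations and $m\ge3$, every measurable mask fails: the presence of almost every hinge-loss record can be decided without error. For $m\le2$, continuous masks succeed, and their critical Sobolev regularity is $(3-m)/2$. No Lipschitz mask succeeds in any dimension. A gradient-free distributed method is shown to converge on the rough costs produced by the optimal masks.

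## I. Introduction

Pang and Hu [1] gave a gradient-free distributed method for a convex sum of Lipschitz functions that may individually be non-convex and non-smooth. Their motivation is privacy, since such functions arise when convex costs are masked by random functions. They leave the distribution of the masks unspecified. We ask whether a suitable distribution exists.

### A. Motivating Example

Consider $n$ agents on a directed graph $(\mathcal V,\mathcal E)$, with convex costs $F_i:\mathbb R^m\to\mathbb R$. In *function sharing*, a random function $F_{i,j}$ is sent along each edge $(i,j)$, and agent $i$ then works with
$$\tilde F_i=F_i-\sum_{j:(i,j)\in\mathcal E}F_{i,j}+\sum_{j:(j,i)\in\mathcal E}F_{j,i}.\tag{1}$$
The global cost $f=\sum_iF_i=\sum_i\tilde F_i$ is unchanged.

Suppose the agents train a support vector machine. Each record contributes a hinge loss, which has a kink along a hyperplane. A mask must conceal every such kink that could be present.

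A rough count suggests the answer. The part of a kink at length scale $r$ has squared $L^2$ norm about $r^3$. About $r^{-m}$ hyperplanes can be distinguished at that scale, and their kinks are nearly orthogonal. The mask should therefore need energy $r^{3-m}$ at every dyadic scale, which is summable only for $m\le2$.

### B. Literature Review

Function sharing was proposed by Gade and Vaidya [2], [3]. Gupta, Gade, Chopra and Vaidya [4] proved statistical privacy for the affine terms of the costs, with an extension to polynomial terms. Their adversary may learn the masked functions completely, but the remaining terms are treated as public.

For infinite-dimensional classes, Hall, Rinaldo and Wasserman [5] use Gaussian processes, and Nozari, Tallapragada and Cortés [6] use Laplace series. Both protect differences lying in a function space adapted to the noise. These results do not decide whether any noise protects all convex Lipschitz costs, and we know of no earlier answer.

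Several of our tools have precedents.

- Multiscale noise underlies the tree mechanism [7] and the Faber–Schauder construction of Boedihardjo, Strohmer and Vershynin [8].
- Lower bounds through the variance of linear statistics are standard for data-independent noise [9].
- Polynomial noise bounds for half-space counting appear in [10]. There the point set is fixed before the noise is designed, whereas our observer chooses points afterwards.
- Our test uses the $L^2$ smoothing of the Radon transform, familiar from work on Besicovitch sets of planes [11], [12].

The contributions are as follows.

1. We determine the least mask amplitude, up to constants depending only on $m$, as a function of the number of evaluations, the privacy level and the approximation tolerance (Theorems 1 and 2). Its growth persists for shares that depend on the cost (Corollary 1).
2. We show that a square-integrable mask conceals at most a three-dimensional family of hinge losses, whatever the ambient dimension, and that three is sharp (Theorem 3). For $m\ge3$, masking fails even without integrability (Theorem 4).
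3. We prove network privacy for the optimal masks, and convergence of the method of [1] when its oracle is evaluated at projected iterates (Theorem 5).

Section II formulates the problem, Section III contains the results, and Section IV gives two examples.

**Notations:** $\mathbb B$ is the closed unit ball, $t_+=\max(t,0)$, and $\widehat u$ is the Fourier transform. We write $H^s$ for the $L^2$ Sobolev space, $\mathcal H^d$ for Hausdorff measure, and TV for total variation distance. Unless stated otherwise, positive constants $c,C$ depend only on $m$.

## II. Problem Formulation

### A. Problem Definition

Let $\mathcal C$ be the set of convex 1-Lipschitz functions $F:\mathbb R^m\to\mathbb R$ with $|F(0)|\le1$.

A *mask* is a jointly measurable real random field $\Phi$ on $\mathbb R^m$ whose law does not depend on the cost. Its *amplitude* is
$$\operatorname{amp}(\Phi)=\Big(\int_{\mathbb B}\mathbf E\,\Phi(x)^2\,dx\Big)^{1/2}.$$

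We also allow an agent to smooth or otherwise approximate its cost first. A *scheme with tolerance* $\eta\in[0,1]$ assigns to each $F\in\mathcal C$ a Borel function $\bar F$ with $\sup|\bar F-F|\le\eta$, and releases $\bar F+\Phi$. Procedure (1) has $\eta=0$.

For $Q\in\{1,2,\dots,\infty\}$, a *$Q$-observer* evaluates the released function at a sequence of $Q$ points. Each point may depend on the earlier answers and on the observer's own randomness.

**Definition 1.** A scheme is *$(Q,\delta)$-private* if, for every $Q$-observer and all $F,F'\in\mathcal C$, the observer's views under $F$ and $F'$ have TV at most $\delta$.

Throughout, $0<\delta\le1/2$. Since $(\varepsilon,\delta')$-differential privacy implies TV at most $\varepsilon+\delta'$, our lower bounds also apply to that notion.

The answer is expressed through
$$A=\begin{cases}1,&m\le2,\\ \log(2/\rho),&m=3,\\ \rho^{-(m-3)/2},&m\ge4,\end{cases}\qquad \rho=\max\{\eta,\,Q^{-1/(m-1)}\}\quad(m\ge3).\tag{2}$$
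If $\rho=0$, then $A=\infty$.

### B. Preliminaries

For $j\ge0$ and $p\in2^{-j}\mathbb Z^m$, define
$$\Lambda_{j,p}(x)=\prod_{l=1}^m\big(1-2^j|x_l-p_l|\big)_+,\qquad I_jF=\sum_pF(p)\Lambda_{j,p}.$$
At each level these tent functions sum to one, and at most $2^m$ of them are nonzero at any point.

Put $\Delta_{0,p}F=F(p)$ and $\Delta_{j,p}F=F(p)-I_{j-1}F(p)$ for $j\ge1$. Since $I_jI_{j-1}=I_{j-1}$, every $F\in\mathcal C$ satisfies
$$I_JF=\sum_{j\le J}\sum_p(\Delta_{j,p}F)\Lambda_{j,p},\qquad \sup|I_JF-F|\le\sqrt m\,2^{-J}.\tag{3}$$

**Lemma 1.** Let $F\in\mathcal C$, $j\ge1$ and $h=2^{-j}$. Then $|\Delta_{j,p}F|\le\sqrt m\,h$. Moreover, for every axis-parallel unit cube $U$,
$$\sum_{p\in U}|\Delta_{j,p}F|^2\le Ch^{3-m}.$$

*Proof:* Let $M_lF(x)=\frac12[F(x+he_l)+F(x-he_l)]$, and let $S$ be the set of $l$ for which $p_l/h$ is odd. Then $I_{j-1}F(p)=(\prod_{l\in S}M_l)F(p)$, which gives the first bound.

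Convexity gives $(M_l-\mathrm{Id})F\ge0$. Telescoping the product therefore yields
$$|\Delta_{j,p}F|\le\sum_{l=1}^m\ \sum_{p'\in h\mathbb Z^m,\ \|p'-p\|_\infty\le h}(M_l-\mathrm{Id})F(p').$$
Along a grid line parallel to $e_l$, the terms $(M_l-\mathrm{Id})F$ telescope to a sum of at most $h$. Only $Ch^{1-m}$ lines pass near $U$. Hence $\sum_{p\in U}|\Delta_{j,p}F|\le Ch^{2-m}$, and multiplying by the first bound finishes the proof. ∎

The next lemma is an adaptive form of the Gaussian shift argument in [5].

**Lemma 2.** Let $\Phi(x)=\sum_\lambda v_\lambda(x)\xi_\lambda$, where the $\xi_\lambda$ are independent standard Gaussians, $v(x)\in\ell^2$ is Borel in $x$, and almost surely the series converges for all $x$. Let $u,u'$ be Borel functions. Suppose that on every finite set of at most $Q$ points,
$$u(x)-u'(x)=\langle v(x),\mathbf t\rangle$$
for some $\mathbf t$ with $\|\mathbf t\|\le\delta$, which may depend on the set. Then a $Q$-observer's views of $u+\Phi$ and $u'+\Phi$ have TV at most $\delta/2$.

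*Proof:* Fix the observer's randomness, and first let $Q<\infty$. The answers $y_1,\dots,y_{q-1}$ determine the points $x_1,\dots,x_q$. By Gram–Schmidt, write
$$v(x_q)=\sum_{l<q}\beta_lv(x_l)+\varsigma_q\mathbf e_q,$$
where $\mathbf e_q$ is a unit vector orthogonal to the earlier $v(x_l)$, or else $\varsigma_q=0$ and $\mathbf e_q=0$.

Under $u$, the next answer is conditionally Gaussian with variance $\varsigma_q^2$ and mean $u(x_q)+\sum_l\beta_l(y_l-u(x_l))$. The means under $u$ and $u'$ thus differ by $\varsigma_q\langle\mathbf e_q,\mathbf t\rangle$, for any $\mathbf t$ valid on $x_1,\dots,x_q$. The conditional relative entropy is $\frac12\langle\mathbf e_q,\mathbf t\rangle^2$.

Along each complete transcript, one $\mathbf t$ is valid for all $q$. By Bessel's inequality, these terms sum to at most $\delta^2/2$. The chain rule and Pinsker's inequality give the claim. For $Q=\infty$, take the supremum over finite initial segments. ∎

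We now introduce the test for kinks. A *record* is a point $z=b\omega$ of
$$\mathcal Z=\{z:1/4\le\|z\|\le1/2\},$$
where $b=\|z\|$. Its normalized hinge loss is $\ell_z(x)=(b-\omega^Tx)_+\in\mathcal C$.

Fix a smooth radial function $\chi\ge0$, supported in the interior of $\mathbb B$ and equal to one on $\frac34\mathbb B$. Let $\kappa(t)$ be its integral over the hyperplane $\omega^Tx=t$. Then $\kappa$ is smooth, and $\kappa\ge\kappa_0>0$ on $[1/4,1/2]$.

Fix also a real even Schwartz function $\Psi$ with $\Psi(0)=1$ and Fourier support in $\{1\le|\tau|\le2\}$. Put $\psi=\Psi''$, so that $\int(-\tau)_+\psi(\tau)d\tau=1$. For $0<r\le1$, define
$$k_{r,z}(x)=r^{-2}\chi(x)\,\psi\Big(\frac{\omega^Tx-b}{r}\Big),\qquad T_ru(z)=\int k_{r,z}(x)u(x)\,dx.$$
The same formula defines $T_ru$ for all $(\omega,b)\in S^{m-1}\times\mathbb R$.

**Lemma 3.** The following hold uniformly in $r$, $x$ and $z\in\mathcal Z$.

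1. $\int|k_{r,z}(x)|\,dx\le C/r$ and $\int_{\mathcal Z}|k_{r,z}(x)|\,dz\le C/r$.
2. $T_r\ell_z(z)=\kappa(b)+O(r)$.
3. For complex $u\in L^2(\mathbb B)$,
$$\|T_ru\|^2_{L^2(S^{m-1}\times\mathbb R)}\le Cr^{m-3}\int_{1\le r\|y\|\le2}|\widehat{\chi u}(y)|^2dy.\tag{4}$$
If $r'\le r/2$, then $T_ru$ and $T_{r'}u$ are orthogonal in this space.

*Proof:* For part 1, integrate first in $\omega^Tx$ or in $b$, respectively. For part 2, a change of variables gives
$$T_r\ell_z(z)=\int\kappa(b+r\tau)(-\tau)_+\psi(\tau)\,d\tau.$$
For part 3, the Fourier transform of $T_ru$ in $b$ is $r^{-1}\widehat\psi(r\tau)\widehat{\chi u}(\tau\omega)$. Plancherel's theorem and polar coordinates give (4). The Fourier supports for $r$ and $r'$ are essentially disjoint, which gives orthogonality. ∎

The same proof gives (4) with $\psi$ replaced by any fixed derivative, and $\chi$ by a fixed monomial times $\chi$.

## III. Main Results

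### A. Multiscale Masks and the Gradient-Free Method

Assume $A<\infty$. Choose $\bar F$ and numbers $a_j$, $j\ge0$, as follows.

- **(a)** If $m\le2$, take $\bar F=F$ and $a_j=2^{j(m-3)/2}$.
- **(b)** If $m\ge3$ and $\eta\le Q^{-1/(m-1)}$, take $\bar F=F$ and $a_j=\min\{2^{j(m-3)/2},\sqrt Q\,2^{-j}\}$.
- **(c)** Otherwise, take $\bar F=I_JF$ with $J=\lceil\log_2(\sqrt m/\eta)\rceil$. Put $a_j=2^{j(m-3)/2}$ for $j\le J$ and $a_j=0$ for $j>J$.

In case (b), the two terms of the minimum cross at $2^j=1/\rho$. Summing the series gives $a:=\sum_ja_j\le CA$ in every case.

For a large constant $C_0$, set
$$\sigma_j=\frac{C_0}{\delta}\begin{cases}(j+1)a_j,&m\le2,\\ \sqrt{a\,a_j},&m\ge3.\end{cases}$$
With $w_p=(1+\|p\|)^{m+1}$ and independent standard Gaussians $\xi_{j,p}$, the mask is
$$\Phi(x)=\sum_{j\ge0}\sigma_j\sum_{p\in2^{-j}\mathbb Z^m}w_p\,\xi_{j,p}\,\Lambda_{j,p}(x).\tag{5}$$

To optimize the masked costs, we use the recursion of [1], which combines surplus consensus [13] with the Gaussian oracle of [14]. Our one change is to evaluate the oracle at $Px_k^i$, where $P$ is the projection onto $\mathbb B$, as in dual averaging [15]. Starting from zero,
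$$\begin{aligned}
x^i_{k+1}&=\textstyle\sum_j[W_r]_{ij}x^j_k+\epsilon y^i_k-\alpha_kg^i_k,\\
y^i_{k+1}&=\textstyle x^i_k-\sum_j[W_r]_{ij}x^j_k+\sum_j[W_c]_{ij}y^j_k-\epsilon y^i_k,\\
g^i_k&=\mu^{-1}\big[\tilde F_i(Px^i_k+\mu\zeta^i_k)-\tilde F_i(Px^i_k)\big]\zeta^i_k.
\end{aligned}\tag{6}$$
Here $\mu>0$, $\alpha_k>0$, and the $\zeta_k^i$ are independent standard Gaussian vectors. The matrix $W_r$ is row-stochastic and $W_c$ is column-stochastic.

**Assumption 1.** For some $\Gamma>0$ and $\gamma\in(0,1)$, and all $k\ge0$,
$$\left\|\begin{bmatrix}W_r&\epsilon I\\ I-W_r&W_c-\epsilon I\end{bmatrix}^k-\frac1n\begin{bmatrix}\mathbf1\mathbf1^T&\mathbf1\mathbf1^T\\0&0\end{bmatrix}\right\|\le\Gamma\gamma^k.$$

This holds for the standard weights on a strongly connected graph when $\epsilon>0$ is small enough [13], [1, Lemma 2]. It is used only in Theorem 5.

### B. Amplitude Analysis

**Theorem 1.** If $A<\infty$, the scheme (5) has tolerance $\eta$, is $(Q,\delta)$-private, and satisfies $\operatorname{amp}(\Phi)\le CA/\delta$. Its paths are almost surely continuous with polynomial growth. For $m\le2$, they are locally Hölder of every order below $(3-m)/2$.

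*Proof:* The tolerance follows from (3). On $\mathbb B$, we have $\mathbf E\Phi(x)^2\le C\sum_j\sigma_j^2\le CA^2/\delta^2$.

For the paths, put $\Xi_j=\sup_p|\xi_{j,p}|/(1+\|p\|)$. A union bound gives $\Pr(\Xi_j>t)\le C2^{jm}e^{-t^2/2}$ for $t\ge1$. Hence $\mathbf E\Xi_j^2\le C(j+1)$, and $\Xi_j=O(j+1)$ almost surely.

Level $j$ of (5) is bounded by $C\sigma_j\Xi_j(1+\|x\|)^{m+2}$. The series therefore converges locally uniformly, and
$$\Big(\mathbf E\sup_x\frac{\Phi(x)^2}{(1+\|x\|)^{2m+4}}\Big)^{1/2}\le C\sum_j\sigma_j\sqrt{j+1}.\tag{7}$$
On a fixed ball, level $j$ has $\beta$-Hölder norm $O(2^{j\beta}\sigma_j\Xi_j)$ for $0<\beta\le1$. For $m\le2$, these norms are summable when $\beta<(3-m)/2$.

For privacy, fix $F\in\mathcal C$ and a finite set $X$ with $|X|\le Q$. Let $P_j$ be the set of $p$ for which $\Lambda_{j,p}$ is nonzero somewhere on $X$. Then $|P_j|\le2^mQ$. For $j\ge1$, the two bounds of Lemma 1 give
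$$\sum_{p\in P_j}\frac{|\Delta_{j,p}F|^2}{w_p^2}\le C\min\{2^{j(m-3)},\,Q2^{-2j}\},$$
because the weights $w_p^{-2}$ are summable over unit cubes. The bound also holds for $j=0$, since $|F(p)|\le1+\|p\|$.

Define $\mathbf t_{j,p}=\Delta_{j,p}F/(\sigma_jw_p)$ when $p\in P_j$ and $a_j>0$, and $\mathbf t_{j,p}=0$ otherwise. Write $v_{j,p}=\sigma_jw_p\Lambda_{j,p}$. By (3), for $C_0$ large enough,
$$\bar F=\langle v(\cdot),\mathbf t\rangle\ \text{ on }X,\qquad \|\mathbf t\|^2\le C\sum_{j:a_j>0}\frac{a_j^2}{\sigma_j^2}\le\frac{\delta^2}{4}.\tag{8}$$
Subtracting the vectors for $F$ and $F'$ and applying Lemma 2 proves privacy. ∎

No other distribution or approximation rule does better.

**Theorem 2.** There is $\eta_0=\eta_0(m)>0$ such that every $(Q,\delta)$-private scheme with tolerance $\eta\le\eta_0$ satisfies
$$\operatorname{amp}(\Phi)\ge cA/\delta.$$
This holds even if privacy is required only for the pairs $(0,\ell_z)$, $z\in\mathcal Z$, and only against non-adaptive observers.

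*Proof:* We may assume that the amplitude is finite. The case $A=\infty$ follows from finite $Q$ by letting $Q\to\infty$, so assume $A<\infty$.

*Choice of a kernel.* By parts 1 and 2 of Lemma 3, there are constants $r_0\le1\le C_1$ such that
$$T_ru(z)\ge\kappa_0/2\quad\text{whenever}\quad \sup|u-\ell_z|\le2\eta,\quad C_1\eta\le r\le r_0.\tag{9}$$
Set $\eta_0=r_0/C_1$. For $m\le2$, let $k_z=k_{r_0,z}$ and $Q'=1$. For $m\ge3$, let
$$r_*=\max\{C_1\eta,\ r_0Q^{-1/(m-1)}\},\qquad Q'=\lceil\rho^{1-m}\rceil\le Q.$$
Then $r_*\le r_0$, and $r_*$ is comparable to $\rho$. For $m\ge4$, take $k_z=k_{r_*,z}$. For $m=3$, let $k_z$ be the average of $k_{r,z}$ over all $r=2^jr_*\le r_0$ with $j\ge0$. The number $J_*$ of these scales is comparable to $A$.

Part 3 of Lemma 3 gives
$$\int_{\mathcal Z}|\langle k_z,u\rangle|^2dz\le CA^{-2}\|u\|_{L^2(\mathbb B)}^2.\tag{10}$$
For $m=3$, the factor $J_*^{-2}$ comes from orthogonality and the disjointness of the shells in (4).

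By part 1, both $\int|k_z|\,dx$ and $\int_{\mathcal Z}|k_z|\,dz$ are at most some $L$ with
$$L^2/Q'\le CA^{-2}.\tag{11}$$
Indeed, we may take $L=C$, $C/(J_*\rho)$ and $C/\rho$ for $m\le2$, $m=3$ and $m\ge4$, respectively.

*Sampling.* Draw $X_1,\dots,X_{Q'}$ independently with density $|k_z|/\|k_z\|_1$, and put
$$S_z(u)=\frac{\|k_z\|_1}{Q'}\sum_q\operatorname{sgn}(k_z(X_q))\,u(X_q).$$
For fixed $u$, this has mean $\langle k_z,u\rangle$ and variance at most $(L/Q')\int|k_z|u^2$. By (10) and (11),
$$\int_{\mathcal Z}\mathbf E\,S_z(\Phi)^2\,dz\le CA^{-2}\operatorname{amp}(\Phi)^2.\tag{12}$$

*Privacy.* Suppose that real random variables $Y$ and $Y+t$ have TV at most $\delta$. Comparing distribution functions shows that every interval $(y,y+|t|]$ has probability at most $\delta$ under $Y$. Thus $\lfloor1/(2\delta)\rfloor$ adjacent such intervals, centered at zero, have total probability at most $1/2$. It follows that
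$$\mathbf EY^2\ge t^2/(128\delta^2).$$

Condition on the sampled points, and apply this with $Y=S_z(\Phi)$ and $t=S_z(\overline{\ell_z}-\bar0)$. Averaging over the points and using Jensen's inequality and (9), we obtain
$$\mathbf E\,S_z(\Phi)^2\ge\frac{\kappa_0^2}{512\,\delta^2}\qquad\text{for every }z\in\mathcal Z.$$
Comparison with (12) completes the proof. ∎

An agent might instead choose its shares after looking at its cost. The growth in $A$ remains.

**Corollary 1.** Suppose that each $F\in\mathcal C$ is split into jointly measurable random fields $G_1^F,\dots,G_n^F$, with an arbitrary joint law depending on $F$, such that
$$\sup\Big|\sum_iG_i^F-F\Big|\le\eta\le\eta_0\quad\text{a.s.}$$
Suppose that each share separately is $(Q,\frac1{2n})$-private. If $A$ exceeds a constant depending only on $m$, then $\max_i\operatorname{amp}(G_i^0)\ge cA\,n^{-3/2}$.

*Proof:* Again we may assume that $A$ and the amplitudes are finite. By (12), some $z$ satisfies
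$$\sum_i\mathbf E\,S_z(G_i^0)^2\le CA^{-2}\sum_i\operatorname{amp}(G_i^0)^2.$$

Conditionally on the shares of $\ell_z$, the sum $\sum_iS_z(G_i^{\ell_z})$ has mean at least $\kappa_0/2$ by (9). Its variance is at most $CA^{-2}$ by (11). For large $A$, it therefore exceeds $\kappa_0/4$ with probability at least $3/4$. Hence
$$\sum_i\Pr\Big(|S_z(G_i^{\ell_z})|\ge\frac{\kappa_0}{4n}\Big)\ge\frac34.$$
By privacy, the same sum for the zero cost is at least $1/4$. Thus $\sum_i\mathbf E\,S_z(G_i^0)^2\ge c/n^2$, and the claim follows. ∎

### C. Exposure Analysis

We next describe what an unlimited observer learns. For complex $u\in L^2(\mathbb B)$, define the set of *exposed records*
$$\mathcal K(u)=\{z\in\mathcal Z:\ T_{2^{-j}}u(z)\not\to0\text{ as }j\to\infty\}.$$
This condition is jointly Borel in $(u,z)$. By part 2 of Lemma 3,
$$z\notin\mathcal K(u)\ \Longrightarrow\ z\in\mathcal K(u+\ell_z).\tag{13}$$

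**Theorem 3.** Let $0\le s\le1$, and let $\Theta\subset\mathcal Z$ be compact.

1. Every $u\in H^s(\mathbb B)$ satisfies $\mathcal H^{3-2s}(\mathcal K(u))=0$.
2. If $\mathcal H^{3-2s}(\Theta)>0$, then for every random element $\Phi$ of $H^s(\mathbb B)$ there is $z\in\Theta$ such that $\Phi$ and $\Phi+\ell_z$ have mutually singular laws.
3. If $\Theta$ has upper box dimension below $3-2s$, then some Gaussian element $\Phi$ of $H^s(\mathbb B)$ satisfies $\mathrm{TV}(\Phi,\Phi+\ell_z)\le\delta$ for all $z\in\Theta$.

*Proof:* Write $L(z,x)=\|z\|-z^Tx/\|z\|$, so that $\ell_z(x)=L(z,x)_+$. This function is affine in $x$ and smooth on $\mathcal Z'=\{1/8\le\|z\|\le1\}$.

*Part 1.* Let $r=2^{-j}$ be small enough that the dyadic cubes $U$ of side $r$ meeting $\mathcal Z$ lie in $\mathcal Z'$. The rescaled Sobolev inequality gives
$$\sup_U|T_ru|^2\le Cr^{-m}\sum_{|\beta|\le m}\int_U|r^{|\beta|}\partial_z^\beta T_ru|^2\,dz.$$
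By the chain rule, $r^{|\beta|}\partial_z^\beta T_ru$ is a finite combination of the functions
$$r^{-2}\int x^\nu\chi(x)u(x)\,\psi^{(l)}(L(z,x)/r)\,dx,\qquad|\nu|\le l\le m,$$
with coefficients bounded uniformly in $z\in\mathcal Z'$ and $r\le1$. Each function obeys the variant of (4) noted after Lemma 3. Summing over the cubes gives
$$\sum_U\sup_U|T_ru|^2\le Cr^{-3}\sum_{|\nu|\le m}\int_{1\le r\|y\|\le2}|\widehat{x^\nu\chi u}(y)|^2dy\le r^{2s-3}E_j,$$
where $\sum_jE_j\le C\|u\|_{H^s}^2$.

Fix $t>0$. At most $t^{-2}r^{2s-3}E_j$ cubes of level $j$ contain a point where $|T_ru|>t$. For every $J$, these cubes with $j\ge J$ cover $\{z\in\mathcal Z:\limsup_j|T_{2^{-j}}u(z)|>t\}$. The sum of their diameters raised to the power $3-2s$ is at most $Ct^{-2}\sum_{j\ge J}E_j$, which tends to zero. Taking a union over $t=1,\frac12,\frac13,\dots$ proves part 1.

*Part 2.* Frostman's lemma [16, Theorem 8.8] gives a probability measure on $\Theta$ for which balls of radius $r$ have mass $O(r^{3-2s})$. Such a measure vanishes on $\mathcal H^{3-2s}$-null sets. By part 1 and Fubini's theorem, some $z\in\Theta$ satisfies $z\notin\mathcal K(\Phi)$ almost surely. Now apply (13).

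*Part 3.* Expand $z\mapsto\ell_z$ in the tents $\Lambda_{j,p}(z)$. Start at a level $j_0$ fine enough that all grid points involved lie in $\mathcal Z'$. Uniformly on $\mathbb B$,
$$\ell_z=\sum_{j\ge j_0}\sum_p\Lambda_{j,p}(z)D_{j,p}.$$
Here $D_{j_0,p}=\ell_p$. For $j>j_0$ and $h=2^{-j}$, the function $D_{j,p}$ is $\ell_p$ minus an average of functions $\ell_{p'}$. The points $p'$ have mean $p$ and lie within $\sqrt m\,h$ of it.

On the slab $|L(p,x)|\le Ch$, we have $D_{j,p}=O(h)$ and $\nabla D_{j,p}=O(1)$. Outside it, all the $L(p',x)$ have the same sign as $L(p,x)$. Taylor's formula in $z$ then shows that both $D_{j,p}$ and $\nabla D_{j,p}$ are $O(h^2)$. Thus $\|D_{j,p}\|_{L^2}\le Ch^{3/2}$ and $\|D_{j,p}\|_{H^1}\le Ch^{1/2}$. By interpolation,
$$\|D_{j,p}\|_{H^s}\le Ch^{3/2-s}.$$

For some $d<3-2s$, only $O(2^{jd})$ tents of level $j$ are nonzero somewhere on $\Theta$. Summing over these tents, put
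$$\Phi=\frac2\delta\sum_{j,p}(j+1)\,\xi_{j,p}D_{j,p}.$$
This series converges almost surely in $H^s$, because $\sum_j(j+1)^22^{j(d-3+2s)}<\infty$. Adding $\ell_z$ amounts to shifting $\xi_{j,p}$ by $\delta\Lambda_{j,p}(z)/(2j+2)$. The shift has $\ell^2$ norm at most $\delta$, and hence relative entropy at most $\delta^2/2$. Pinsker's inequality finishes the proof. ∎

**Theorem 4.** Suppose that either $m\ge3$ and $\Phi$ is any mask, or $m\le2$ and $\Phi$ is a mask with paths in $H^{(3-m)/2}(\mathbb B)$ almost surely. Fix $F\in\mathcal C$. For Lebesgue-almost every $z\in\mathcal Z$, an $\infty$-observer distinguishes $F+\Phi$ from $F+\ell_z+\Phi$ with error probability zero. The observer needs no knowledge of $F$ or of the law of $\Phi$.

*Proof:* The observer evaluates the released function $u$ at independent uniform points of $\mathbb B$. By the strong law of large numbers, it obtains all the countably many integrals used below.

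For $m\le2$, it reports "present" exactly when $z\in\mathcal K(u)$. Theorem 3 with $3-2s=m$ shows that $\mathcal K(F+\Phi)$ is Lebesgue-null. Fubini's theorem and (13) give the claim.

For $m\ge3$, it reports "present" exactly when
$$z\in\bigcup_{N\ge1}\mathcal K(e^{\mathrm iu/N}).$$
Fix any Borel function $u:\mathbb B\to\mathbb R$. The functions $e^{\mathrm iu/N}$ are bounded, so this union is $\mathcal H^3$-null and therefore Lebesgue-null. On input $u$, the answer is thus "absent" for almost every $z$.

Now consider the input $u+\ell_z$. Fix $\omega$, and let $q_N(t)$ be the integral of $\chi e^{\mathrm iu/N}$ over the hyperplane $\omega^Tx=t$. This is a bounded function of $t$. At each Lebesgue point $b$ of $q_N$, as $r\to0$,
$$\begin{aligned}
T_r\big(e^{\mathrm i(u+\ell_z)/N}-e^{\mathrm iu/N}\big)(z)
&=\int q_N(b+r\tau)\,\frac{e^{\mathrm ir(-\tau)_+/N}-1}{r}\,\psi(\tau)\,d\tau\\
&\longrightarrow\frac{\mathrm i}{N}\,q_N(b).
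\end{aligned}$$
Almost every $b$ is a Lebesgue point of every $q_N$. By dominated convergence, $q_N(b)\to\kappa(b)>0$ as $N\to\infty$. The displayed limit is therefore nonzero for some $N$.

For almost every $z$, we also have $T_{2^{-j}}(e^{\mathrm iu/N})(z)\to0$ for all $N$. Hence the answer on $u+\ell_z$ is "present" for almost every $z$. Apply both conclusions to each path $u=F+\Phi$, and use Fubini's theorem. ∎

**Remark 1.** By Theorems 1 and 4, an $(\infty,\delta)$-private mask with zero tolerance exists if and only if $m\le2$. In those dimensions it can have paths in $H^s(\mathbb B)$ if and only if $s<(3-m)/2$. Privacy for the class $\mathcal C$ is therefore incompatible with the Lipschitz assumption on the masked costs in [1].

### D. Convergence Analysis

We return to the network. Write $f_\mu(x)=\mathbf Ef(x+\mu\zeta)$, and let $x^\star_\mu$ minimize $f_\mu$ over $\mathbb B$. In this subsection, constants may also depend on $n,\mu,\Gamma,\gamma$.

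**Theorem 5.** Let $F_i\in\mathcal C$ and let Assumption 1 hold. In (1), use independent copies of (5) with $\eta=0$ and privacy parameters $(Q,\delta n^{-3/2})$. The value $Q=\infty$ is allowed if $m\le2$.

1. Suppose that removing a coalition leaves the graph weakly connected. The coalition sees the masks on its own edges and $Q$ adaptively chosen values of the functions $\tilde F_i$. Then its views have TV at most $\delta$ under any two cost profiles that agree on the coalition and have the same sum. In particular, this covers all messages of $K$ iterations of (6) when $2nK\le Q$.
2. Suppose that $x^\star_\mu$ is unique and interior to $\mathbb B$. If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then $x_k^i\to x^\star_\mu$ almost surely for every $i$.
3. Let $Q=2nK$, $B=\delta^{-1}A\log(2K)$ and $\alpha_k=1/(B\sqrt K)$. Then, for every $i$,
$$\mathbf Ef\Big(\frac1K\sum_{k<K}Px_k^i\Big)-\min_{\mathbb B}f\le n\sqrt m\,\mu+\frac{CB}{\sqrt K}.$$

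*Proof:* *Part 1.* The connectivity condition is that of [4]. Condition on the masks touching the coalition, and choose a spanning tree of the remaining agents. Their cost differences $F_i-F_i'$ sum to zero. They can therefore be produced in (1) by shifting each tree mask by plus or minus the sum of the differences on one side of its edge.

On any finite set of at most $Q$ points, (8) represents each such shift by a vector of norm at most $n\cdot\delta n^{-3/2}$. There are fewer than $n$ tree edges, so the combined vector has norm at most $\delta$. Apply Lemma 2 with query space $\mathcal V\times\mathbb R^m$. An observer can simulate $K$ iterations of (6) with $2nK$ evaluations.

*A common estimate.* Put
$$N=\max_i\sup_x\frac{|\tilde F_i(x)|}{(1+\|x\|)^{m+2}},$$
which is finite almost surely by (7). Condition on the masks, and let $\mathcal F_k$ be generated by the directions drawn before time $k$. The growth bound and differentiation of the Gaussian density give
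$$\mathbf E[g_k^i\mid\mathcal F_k]=\nabla\tilde F_{i,\mu}(Px_k^i),\qquad \mathbf E[\|g_k^i\|^2\mid\mathcal F_k]\le CN^2,\qquad \sup_{\mathbb B}\|\nabla^2\tilde F_{i,\mu}\|\le CN.$$

Let $\bar\theta_k=\frac1n\sum_i(x_k^i+y_k^i)$ and $e_k=\sum_i\|x_k^i-\bar\theta_k\|$. Summing (6) over the agents, and expanding it under Assumption 1, gives
$$\bar\theta_{k+1}=\bar\theta_k-\frac{\alpha_k}{n}\sum_ig_k^i,\qquad e_k\le C\sum_{t<k}\gamma^{k-1-t}\alpha_t\sum_i\|g_t^i\|.$$
By Young's convolution inequality,
$$\sum_{k\le K}\mathbf Ee_k^2\le CN^2\sum_{k<K}\alpha_k^2.\tag{14}$$

Define
$$V(\theta)=\tfrac12\|\theta-x^\star_\mu\|^2-\tfrac12\|\theta-P\theta\|^2.$$
Its gradient $P\theta-x^\star_\mu$ is 1-Lipschitz and has norm at most 2. Also, $V(\theta)\ge\frac12\|P\theta-x^\star_\mu\|^2$.

Apply the descent lemma to $V$. Replacing each $\nabla\tilde F_{i,\mu}(Px_k^i)$ by $\nabla\tilde F_{i,\mu}(P\bar\theta_k)$ costs at most $CN\alpha_ke_k\le C(e_k^2+N^2\alpha_k^2)$. Since $\sum_i\tilde F_{i,\mu}=f_\mu$ is convex,
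$$\mathbf E[V(\bar\theta_{k+1})\mid\mathcal F_k]\le V(\bar\theta_k)-\frac{\alpha_k}{n}\big[f_\mu(P\bar\theta_k)-f_\mu(x^\star_\mu)\big]+C(e_k^2+N^2\alpha_k^2).\tag{15}$$

*Part 2.* As in [1], we use the Robbins–Siegmund theorem [17]. It states that if nonnegative adapted variables satisfy $\mathbf E[v_{k+1}\mid\mathcal F_k]\le v_k-b_k+c_k$ with $\sum c_k<\infty$ almost surely, then almost surely $v_k$ converges and $\sum b_k<\infty$.

By (14), it applies to (15). Thus $V(\bar\theta_k)$ converges, and the gap in (15) tends to zero along a subsequence. Along that subsequence, uniqueness gives $P\bar\theta_k\to x^\star_\mu$. Since the limit is interior, eventually $\bar\theta_k=P\bar\theta_k$ there, so the limit of $V(\bar\theta_k)$ is zero. Consequently $P\bar\theta_k\to x^\star_\mu$, and then $\bar\theta_k\to x^\star_\mu$, along the whole sequence. Finally, $e_k\to0$ by (14).

*Part 3.* The right side of (7) is at most $CB$. For $m\ge3$, this follows by splitting the sum at $2^j=Q^{1/(m-1)}$. Hence $\mathbf EN^2\le CB^2$.

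Sum (15), use (14), and average over the masks. With $\alpha=1/(B\sqrt K)$,
$$\frac1K\sum_{k<K}\mathbf E\big[f_\mu(P\bar\theta_k)-f_\mu(x^\star_\mu)\big]\le\frac{C}{\alpha K}+C\alpha B^2\le\frac{CB}{\sqrt K}.$$
Since $f_\mu$ is $n$-Lipschitz, (14) shows that replacing $P\bar\theta_k$ by $Px_k^i$ costs at most $C/\sqrt K$. Jensen's inequality and $f\le f_\mu\le f+n\sqrt m\,\mu$ complete the proof. ∎

**Remark 2.** The negative results concern an observer who can evaluate a masked cost, as the adversary of [4] can. They do not assert that every algorithm's messages reveal that much. They also do not concern protocols that replace additive masking by another encoding of the costs.

## IV. Examples

Both examples are analytical.

### A. A Simple Example

Three evaluations already force a mask to be non-differentiable. Let $\Phi$ be $(3,\delta)$-private with $\eta=0$. Fix $x\in\mathbb B$ and a unit vector $\omega$, and put
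$$Y_r=\frac{\Phi(x+r\omega)-2\Phi(x)+\Phi(x-r\omega)}{r}.$$
For $t\in[0,1]$, adding the cost $y\mapsto t(\omega^T(y-x))_+$ shifts $Y_r$ by $t$. Privacy gives
$$\Pr(|Y_r|\le\beta)\le\Pr(|Y_r+t|\le\beta)+\delta.$$
Averaging over $t$ bounds the left side by $2\beta+\delta$. Letting $r\to0$ and then $\beta\to0$ shows that $\Phi$ is differentiable at $x$ with probability at most $\delta$. Exact masking of this class thus calls for a method that does not use gradients of the masked costs.

### B. Ownership of a Training Record

Moving a record $z$ from agent 2 to agent 1 leaves the global cost unchanged. It changes $\tilde F_1$ from $F_1+\Phi$ to $F_1+\ell_z+\Phi$, where $\Phi$ is a signed sum of edge masks. With at least three features, Theorem 4 shows that $\tilde F_1$ alone reveals the owner of almost every record.

Replacing the hinge by the logistic loss
$$\tau\log\big(1+e^{(b-\omega^Tx)/\tau}\big)$$
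is an approximation with tolerance $\tau\log2$. For small $\tau$, Theorem 2 shows that hiding such a record from an unlimited observer needs amplitude at least $c\log(1/\tau)/\delta$ when $m=3$, and at least $c\,\tau^{-(m-3)/2}/\delta$ when $m\ge4$.

## V. Conclusions

A random function can hide all normalized convex Lipschitz costs from an unlimited observer exactly in dimensions one and two. Against $Q$ evaluations, the least amplitude has order $1/\delta$ for $m\le2$, $\log(2Q)/\delta$ for $m=3$, and $Q^{1/2-1/(m-1)}/\delta$ for $m\ge4$. For $m\ge3$, allowing a small error $\eta$ in the costs replaces $Q$ by $\min\{Q,\eta^{1-m}\}$.

These amplitudes are all $o(\sqrt Q)$. In every fixed dimension, the gradient-free method can therefore reach the optimal value up to its smoothing bias at a fixed privacy level. The dependence of the constants on $m$ has not been determined.
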